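# A least-squares proof that the MIQCR reformulation is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let (MQP) be a feasible quadratic program with linear constraints and bounded integer and continuous variables, whose objective is convex in the continuous variables. By a theorem of Billionnet, Elloumi and Lambert, any optimal dual solution of a certain semidefinite relaxation of (MQP) gives a best convex reformulation within their scheme MIQCR. We prove this theorem for the pure integer and mixed-integer cases at once. The proof consists of one identity and one least-squares minimization. It calls on no duality theorem, separation theorem or constraint qualification.

The same argument shows that the supremum of the MIQCR bounds equals the primal semidefinite bound for pure integer programs, and for mixed-integer programs under a positive definiteness condition. A two-variable example shows that this equality can fail without the condition.

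**Key words:** Mixed-integer programming, quadratic programming, convex reformulation, semidefinite programming, least squares

## 1 Introduction

We study the program

$$(MQP)\quad\begin{cases}\text{Min} & h(x)=x^TQx+c^Tx\\ \text{s.t.} & Ax=b,\quad Dx\le e,\quad 0\le x\le u\\ & x_i\in\mathbb N\ \ (i\in I),\qquad x_i\in\mathbb R\ \ (i\in J)\end{cases}$$

where $I$ and $J$ partition $\{1,\dots,N\}$, $Q$ belongs to the space $\mathbf S_N$ of symmetric matrices, and $u_i$ is a positive integer for $i\in I$. As in [1], we assume throughout that $(MQP)$ is feasible and that the block $Q_{JJ}$ is positive semidefinite.

The MIQCR method of Billionnet, Elloumi and Lambert [1] extends the QCR method for binary programs [3]. It defines a family of convex reformulations of $(MQP)$ and looks for the one with the largest continuous relaxation bound. The main theorem of [1] says that this reformulation can be read from an optimal dual solution of a semidefinite relaxation. It is stated as Theorem 2 for $J=\emptyset$ and as Theorem 4 in general. An extension to quadratic constraints is given in [2].

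We know two ways of proving such a theorem. The first, used in [1], places the best bound between the dual and primal semidefinite values and then appeals to semidefinite strong duality. For binary programs, Hu and Xu [6, Section 2] give a concise account of the lower estimate and of the Slater argument that closes the gap. This way cannot give the whole mixed-integer theorem, because the gap may then be positive (Section 4).

The second way applies strong duality to the convex relaxation itself and recognizes a semidefinite program in the result. Xia and Han [11] and Lu et al. [7] use it for related schemes, and it is the closest to ours.

Both ways leave the existence of multipliers to a duality theorem. Our simplification is that exact multipliers are never needed: it is enough to certify each number strictly below a bound. For that purpose, the constraint violations at a least-squares point can serve as multipliers. A single identity then carries bounds in both directions between the reformulations and the dual program. The proof of the main theorem thus needs no primal semidefinite solution, no Slater point and no separate treatment of continuous variables.

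The ingredients are classical. Reading multipliers from squared violations is the device of McShane [8], and Dax [4] proves Farkas' lemma by least squares. Our Lemma 1 is a theorem of the alternative in the style of [5]. The description of the semidefinite dual by non-negative quadratic polynomials goes back to Shor [10]; see also [9]. Our contribution is the resulting proof, together with examples that mark the limits of the theorem.

Section 2 recalls MIQCR, and Section 3 proves the main theorem. Sections 4 and 5 are complements, on the primal bound and on the existence of optimal parameters. Section 6 concludes.

## 2 The original MIQCR method [1]

Let $P$ be the set of pairs $(i,j)$ with $i\in I$ or $j\in I$. Let $R$ be the polyhedron of all $(x,y)\in\mathbb R^N\times\mathbf S_N$ such that

$$\begin{array}{llr}
Ax=b,\quad Dx\le e,\quad 0\le x_i\le u_i\qquad & i\in J & (1)\\
y_{ij}\le u_jx_i & (i,j)\in P\qquad & (2)\\
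y_{ij}\le u_ix_j & (i,j)\in P & (3)\\
y_{ij}\ge u_jx_i+u_ix_j-u_iu_j & (i,j)\in P & (4)\\
y_{ij}\ge 0 & (i,j)\in P & (5)\\
y_{ii}\ge x_i & i\in I & (6)
\end{array}$$

The block $y_{JJ}$ is unconstrained and is kept only to simplify notation. We list (1)–(6) as $g_k(x,y)\le0$, $k\in K$, counting each equality as two inequalities. The set $R$ is non-empty, since it contains $(x,xx^T)$ for every feasible solution $x$ of $(MQP)$. The constraints also have the following property.

**(B)** *For each $\varepsilon\ge0$, the vector $x$ and the entries $y_{ij}$, $(i,j)\in P$, are bounded on the set where all $g_k\le\varepsilon$.*

Indeed, for $i\in I$, constraints (2), (4) and (5) with $j=i$ give $-2\varepsilon\le u_ix_i\le u_i^2+2\varepsilon$. The other $x_i$ are bounded by (1), and then the $y_{ij}$ are bounded by (2) and (5). Taking $\varepsilon=0$ also shows that $0\le x\le u$ on $R$.

For $\alpha\in\mathbb R$ and $\beta\in\mathbf S_N$ with $\beta_{JJ}=0$, put

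$$h_{\alpha,\beta}(x,y)=h(x)+\alpha\|Ax-b\|^2+\langle\beta,xx^T-y\rangle ,$$

where $\langle V,W\rangle=\sum_{i,j}V_{ij}W_{ij}$. This function is convex exactly when $Q_{\alpha,\beta}=Q+\alpha A^TA+\beta\succeq0$.

The reformulated program minimizes $h_{\alpha,\beta}$ over $R$ subject to

$$x_i=\sum_s2^st_{is},\qquad y_{ij}=\sum_s2^sz_{ijs},\qquad t_{is}\in\{0,1\},$$

$$\max\{0,\;x_j-u_j(1-t_{is})\}\le z_{ijs}\le\min\{u_jt_{is},\;x_j\},$$

for $i\in I$, $1\le j\le N$ and $0\le s\le\lfloor\log_2u_i\rfloor$. (The inequalities $0\le y_{ij}\le u_jx_i$, $i\in I$, follow by summation and are left implicit in [1].) These constraints force $z_{ijs}=t_{is}x_j$, hence $y_{ij}=x_ix_j$ on $P$, and the program is equivalent to $(MQP)$.

When $t_{is}$ is relaxed to $[0,1]$, the added constraints remove no point of $R$ [1, Theorems 1 and 3]. To see this, put $U_i=\sum_s2^s\ge u_i$, $t_{is}=x_i/U_i$ and $z_{ijs}=y_{ij}/U_i$. The bounds on $z_{ijs}$ follow from (2), (5) and the following consequences of (3) and (4):

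$$y_{ij}\le U_ix_j,\qquad y_{ij}-u_jx_i\ge u_i(x_j-u_j)\ge U_i(x_j-u_j).$$

The continuous relaxation bound is therefore

$$v(\alpha,\beta)=\min_{(x,y)\in R}h_{\alpha,\beta}(x,y),$$

and a best convex reformulation is an optimal solution of

$$(CP)\qquad\text{Max}\ \{\,v(\alpha,\beta)\ :\ \beta_{JJ}=0,\ Q_{\alpha,\beta}\succeq0\,\}.$$

The semidefinite relaxation is

$$(SDP)\quad\begin{cases}\text{Min} & \ell(x,X)=\langle Q,X\rangle+c^Tx\\ \text{s.t.} & r(x,X)=\langle A^TA,X\rangle-2b^TAx+b^Tb=0\\ & g_k(x,X)\le0\qquad k\in K\\ & M(x,X)=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0 .\end{cases}$$

For $J\neq\emptyset$, these two programs are called $(MCP)$ and $(SDP')$ in [1]. The value $v(\cdot)$ of a program is its infimum or supremum, whether attained or not.

## 3 Dealing with integer and continuous variables at once

### 3.1 The dual program and an identity

Attach a multiplier $\alpha\in\mathbb R$ to $r=0$ and multipliers $\lambda_k\ge0$ to $g_k\le0$. The dual of $(SDP)$ maximizes $\Delta$ subject to $Z\succeq0$, where the slack matrix $Z\in\mathbf S_{N+1}$ is defined by the equality of affine functions

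$$\ell+\alpha r+\sum_k\lambda_kg_k-\Delta=\langle Z,M\rangle.\tag{7}$$

Define

$$L_{\alpha,\lambda}(x)=h(x)+\alpha\|Ax-b\|^2+\sum_k\lambda_kg_k(x,xx^T).$$

At $X=xx^T$, equation (7) reads $L_{\alpha,\lambda}(x)-\Delta=\binom1x^TZ\binom1x$. Since the multiples of the vectors $\binom1x$ are dense in $\mathbb R^{N+1}$, the dual is

$$(DSDP)\qquad\text{Max}\ \{\,\Delta\ :\ \lambda\ge0,\ \ L_{\alpha,\lambda}(x)\ge\Delta\ \text{ for all }x\in\mathbb R^N\}.$$

Write the part of $g_k(x,y)$ that depends on $y$ as $\langle G_k,y\rangle$ with $G_k\in\mathbf S_N$, and set

$$\beta(\lambda)=\sum_k\lambda_kG_k .$$

This is the matrix prescribed in [1]. Indeed, let $\beta^1,\dots,\beta^5$ be the multipliers of (2)–(6), completed by zeros. Each off-diagonal inequality is listed twice, and we may share its multiplier equally between the two copies. Then

$$\beta(\lambda)=\beta^1+\beta^2-\beta^3-\beta^4-\operatorname{diag}(\beta^5),\qquad\beta(\lambda)_{JJ}=0.\tag{8}$$

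From $g_k(x,y)=g_k(x,xx^T)-\langle G_k,xx^T-y\rangle$ we obtain the identity

$$h_{\alpha,\beta}(x,y)+\sum_k\lambda_kg_k(x,y)=L_{\alpha,\lambda}(x)+\langle\beta-\beta(\lambda),\,xx^T-y\rangle.\tag{9}$$

The last term vanishes if $\beta=\beta(\lambda)$, and also if $y=xx^T$. These two choices will give the two halves of the theorem.

### 3.2 A least-squares lemma

We write $a_+=\max\{a,0\}$. The function $a\mapsto(a_+)^2$ is differentiable, with derivative $2a_+$.

**Lemma 1.** *Let $C\subseteq\mathbb R^d$ be closed and convex, let $F:\mathbb R^d\to\mathbb R$ be convex and differentiable, let $p_1,\dots,p_q$ be affine, and let $\Delta\in\mathbb R$. Suppose that*

*(a) the set $\{w\in C:\ p_k(w)\le0\text{ for all }k\}$ is non-empty, and $F>\Delta$ on it;*

*(b) the function $\varphi=(F-\Delta)_+^2+\sum_k(p_k)_+^2$ has bounded sublevel sets in $C$.*

*Then there is $\lambda\ge0$ such that $F+\sum_k\lambda_kp_k>\Delta$ on $C$.*

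*Proof.* By (b), $\varphi$ has a minimizer $\bar w$ on $C$, and by (a), $\varphi(\bar w)>0$. Put

$$\tau=(F(\bar w)-\Delta)_+,\qquad\mu_k=p_k(\bar w)_+,\qquad\psi=\tau(F-\Delta)+\sum_k\mu_kp_k .$$

Then $\psi$ is convex, $\psi(\bar w)=\varphi(\bar w)$ and $\nabla\psi(\bar w)=\frac12\nabla\varphi(\bar w)$. Hence, for every $w\in C$,

$$\psi(w)\ \ge\ \varphi(\bar w)+\tfrac12\nabla\varphi(\bar w)^T(w-\bar w)\ \ge\ \varphi(\bar w)\ >\ 0 .$$

The second inequality holds because $\bar w$ minimizes $\varphi$ on the segment $[\bar w,w]$. Evaluating $\psi$ at a point of the set in (a) shows that $\tau\ne0$. Take $\lambda=\mu/\tau$. □

### 3.3 Obtaining the best convex reformulation

**Theorem 1** ([1, Theorems 2 and 4]). *We have $v(CP)=v(DSDP)$. If $(\alpha^*,\lambda^*,\Delta^*)$ is an optimal solution of $(DSDP)$, then $\alpha^*$ and the matrix $\beta^*=\beta(\lambda^*)$ of (8) form an optimal solution of $(CP)$.*

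*Proof.*

1. Let $(\alpha,\lambda,\Delta)$ be feasible for $(DSDP)$, and take $\beta=\beta(\lambda)$. The polynomial $L_{\alpha,\lambda}$ is bounded below, so the matrix $Q_{\alpha,\beta}$ of its quadratic part is positive semidefinite. Thus $(\alpha,\beta)$ is feasible for $(CP)$. By (9), $h_{\alpha,\beta}\ge L_{\alpha,\lambda}\ge\Delta$ on $R$, so $v(\alpha,\beta)\ge\Delta$.

2. Let $(\alpha,\beta)$ be feasible for $(CP)$, and let $\Delta<v(\alpha,\beta)$. Apply Lemma 1 to $F=h_{\alpha,\beta}$ and the $g_k$, on the subspace $C=\{(x,y):y_{JJ}=0\}$. None of these functions depends on $y_{JJ}$. Condition (a) holds by the choice of $\Delta$ and because $R\ne\emptyset$, and (b) follows from (B). We obtain $\lambda\ge0$ with $h_{\alpha,\beta}+\sum_k\lambda_kg_k>\Delta$ on $C$, hence everywhere. Taking $y=xx^T$ in (9) shows that $(\alpha,\lambda,\Delta)$ is feasible for $(DSDP)$.

Step 1 gives $v(CP)\ge v(DSDP)$, and Step 2 gives the reverse inequality. Step 1 applied to an optimal dual solution then gives $v(\alpha^*,\beta^*)\ge\Delta^*=v(CP)$. □

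*Remark 1.* Step 1 is also Remark 1 of [1]: any dual feasible solution gives a convex reformulation whose bound is at least the dual objective value. This half of the argument is essentially that of [1] and [6, Section 2.2].

*Remark 2.* Our $(DSDP)$ is the ordinary conic dual of $(SDP)$. The program displayed under that name inside the proof in [1] is different. It replaces $Z\succeq0$ by $Q_{\alpha,\beta}\succeq0$ and a sign condition on the linear part of $L_{\alpha,\lambda}$, and it cannot be used in place of the dual.

For example, take $h=x^2-4x$ on $\{0,\dots,4\}$. That program maximizes $-16\beta^3$, and its constraints (32) and (33) add up to $7\beta^3\ge3+3\beta^1+3\beta^2+\beta^4$. Its optimum has $\beta^3=3/7$, $\beta^5=4/7$ and $\beta=-1$. The resulting bound is $-48/7$, whereas $\beta=0$ gives $-4$.

## 4 Dealing with the primal bound

The best bound is also identified in [1] with $v(SDP)$. A second use of Lemma 1 gives this equality. Let $A_J$ consist of the columns of $A$ indexed by $J$.

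**Theorem 2.** *If $J=\emptyset$, or if $H=Q_{JJ}+A_J^TA_J$ is positive definite, then $v(CP)=v(SDP)$.*

*Proof.* By Theorem 1, it suffices to compare $v(DSDP)$ with $v(SDP)$.

1. For any primal and dual feasible solutions, (7) gives $\ell-\Delta\ge\langle Z,M\rangle\ge0$. Hence $v(DSDP)\le v(SDP)$.

2. Let $\Delta<v(SDP)$. Apply Lemma 1 to $F=\ell$ and the affine functions $r$, $-r$ and $g_k$, on $C=\{(x,X):M(x,X)\succeq0\}$. Condition (a) holds because $(SDP)$ is feasible and $\Delta<v(SDP)$.

   On a sublevel set of $\varphi$, property (B) bounds everything except $X_{JJ}$, which proves (b) if $J=\emptyset$. Otherwise, $\ell+r$ is bounded above on this set, and hence so is $\langle H,X_{JJ}\rangle$. As $H\succ0$ and $X_{JJ}\succeq0$, the block $X_{JJ}$ is bounded too.

   We obtain $\ell+\alpha r+\sum_k\lambda_kg_k>\Delta$ on $C$, where $\lambda\ge0$ and $\alpha$ is the difference of the multipliers of $r$ and $-r$. Taking $X=xx^T$ gives $L_{\alpha,\lambda}>\Delta$, so $v(DSDP)\ge\Delta$. □

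The condition on $H$ holds, for instance, when the only continuous variables are slack variables introduced as in [1, Section 5], since $A_J$ then has independent columns. Algorithm 1 of [1] asserts the equality with no condition. In that generality it is false.

*Example.* Consider

$$\text{Min}\ \ 2(x_1-1)x_2\qquad\text{s.t.}\qquad x_1=1,\quad x_1\in\{0,1,2\},\quad x_2\in[0,1].$$

In $(SDP)$, the constraint $r=0$ reads $\xi^TM\xi=0$ with $\xi=(-1,1,0)^T$. Hence $M\xi=0$, so $X_{12}=x_2$ and $v(SDP)=0$.

In $(CP)$, the second diagonal entry of $Q_{\alpha,\beta}$ is zero. Convexity therefore forces $\beta_{12}=-1$, and on $R$ we have

$$h_{\alpha,\beta}=2(y_{12}-x_2)+\beta_{11}(1-y_{11}).$$

The point $x=(1,\frac12)$, $y_{11}=1$, $y_{12}=0$ lies in $R$, so $v(CP)\le-1$. On the other hand, take $\alpha=0$ and unit multipliers on the three inequalities

$$-y_{12}\le0,\qquad x_1+2x_2-2-y_{12}\le0,\qquad1-x_1\le0 .$$

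Then $L_{\alpha,\lambda}\equiv-1$. So the dual optimum is attained and Theorem 1 yields a best reformulation, although

$$v(CP)=v(DSDP)=-1<0=v(SDP).$$

## 5 Dealing with attainment

The statement in [1] takes an optimal dual solution as given, and so does the second assertion of Theorem 1. It is noted in [6, 7] that attainment is not guaranteed for relaxations of this kind. Here it can fail even when all variables are integer.

*Example (continued).* Let $x_2$ now be binary. As before $v(SDP)=0$, so $v(CP)=0$ by Theorem 2. The two points with

$$x=(1,\tfrac12),\qquad y_{11}=1,\qquad y_{22}=\tfrac12,\qquad y_{12}\in\{0,1\}$$

lie in $R$. They give $v(\alpha,\beta)\le-|\beta_{12}|-\beta_{22}/4$.

Convexity requires $\beta_{22}\ge0$, so a bound of $0$ would require $\beta_{12}=\beta_{22}=0$. But then $\det Q_{\alpha,\beta}=-1$. Hence $(CP)$ has no optimal solution, and by Theorem 1 neither has $(DSDP)$.

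*Remark 3.* Assuming a dual optimum loses nothing: one exists whenever $(CP)$ has an optimal solution. For this remark only, we use the Kuhn–Tucker theorem for affine constraints. It states that if a differentiable convex function $F$ attains its minimum $\Delta$ on the polyhedron $\{g_k\le0,\ k\in K\}$, then $F+\sum_k\lambda_kg_k\ge\Delta$ everywhere for some $\lambda\ge0$.

Apply it to $h_{\alpha,\beta}$, where $(\alpha,\beta)$ is optimal for $(CP)$. Taking $y=xx^T$ in (9) shows that $(\alpha,\lambda,v(CP))$ is dual feasible, hence dual optimal. Moreover, the right-hand side of (9) is bounded below in $y$, which forces $\beta=\beta(\lambda)$. Thus every best reformulation arises as in Theorem 1.

## 6 Conclusion

The optimality of the MIQCR parameters follows from identity (9), read once with $\beta=\beta(\lambda)$ and once with $y=xx^T$. The only existence statement needed is that a continuous function attains its minimum on a non-empty compact set. The argument does not pass through the primal semidefinite program, and so it remains valid for the mixed-integer instances that have a duality gap.
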